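# Pooled Within-cluster Resampling: A Reduction from Informative Clusters to Independent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Within-cluster resampling (WCR) allows any method for independent data to be applied under informative cluster size, but each fit sees only one member of each of the $n$ independent clusters. We show that many more members can be used. Draw up to $m$ members from each cluster, keep each with probability $\theta$, and shuffle the pool. If every cluster has at least $m$ members, the resulting sample of about $\theta nm$ observations is within Kullback–Leibler divergence $O(\theta m)$ of an i.i.d. sample from the marginal law, whatever $n$ and the dimension. We prove this in two settings. In the first, $\theta=1/2$ and a member has bounded $\chi^2$-information with the rest of its cluster. In the second, $\theta$ is of order $1/\log n$, the covariates are i.i.d., and the response takes finitely many values with conditional probabilities bounded away from zero; the responses may then depend on the cluster size, on each other and on all covariates of the cluster in any way. Smaller clusters add at most $\theta nm\Pr(M<m)$, where $M$ is the cluster size. In the first setting the bound is optimal in the worst case among all reductions, up to constants. As a result, guarantees with exponentially small failure probability transfer to the larger sample. When clusters have at least $m$ members and $\theta m\gtrsim\log p$, majority voting recovers the true model among $p$ variables from any selector whose per-variable error probabilities tend to zero uniformly.

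## 1 Introduction

Longitudinal studies observe several dependent members of each independent cluster, and the number of members is often related to the outcome. This is called informative cluster size (ICS). Generalized estimating equations (Liang and Zeger, 1986) give more weight to larger clusters, so under ICS they are biased for the law of a typical member of a typical cluster.

Two remedies are standard. Williamson et al. (2003) weight the estimating equations by inverse cluster size. Hoffman et al. (2001) proposed WCR, which draws one member from each cluster, analyzes the resample and averages over repetitions; see also Follmann et al. (2003). The special appeal of WCR is its generality: a resample is exactly i.i.d., so every theorem for independent data applies to it. The price is that each such theorem is applied at sample size $n$. Chiang and Lee (2008) use several members per cluster, but within estimating equations and under a correlation model.

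This price matters most in high dimensions. Ma et al. (2025a) fit a penalized quasi-likelihood to each resample and aggregate the fits, and Ma et al. (2025b) study a weighted version. With $s$ active variables among $p$, the theory of the former requires signals larger than $\{\max(s,\log p)/n\}^{1/2}$. It gives the aggregate the same guarantee as a single resample, although the authors argue that aggregation should do better. Gains from large clusters have been proved for particular estimators in random-effect models with noninformative sizes (Cai and Yuan, 2011; Yan et al., 2025; Li, 2026). There the complexity of the model is divided by the number of observations, and dependence adds a term $1/n$.

Less is known for arbitrary procedures. The transfer theorem of Levy et al. (2021, Theorem 10) needs the law of each cluster member to be within about $1/(nm)$ of the target in total variation. Han and Niles-Weed (2024), the closest work, show that a shuffled sample with one independent observation per source can have bounded divergence from an i.i.d. sample. Blanc and Valiant (2025) use subsampling to remove adaptive corruptions from a single sample. These results do not cover many dependent observations from each of many heterogeneous clusters.

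In this study, we ask how many observations can be handed to a method for independent data, and at what cost. Our procedure pools, thins and shuffles up to $m$ members of each cluster. We obtain three results.

(i) *A cost free of $n$ and of the dimension.* If clusters have at least $m$ members, the divergence from an i.i.d. sample is $O(1/n)$ per observation. Half of the drawn members can be kept under a $\chi^2$-information condition (Theorem 1). A fraction of order $1/\log n$ can be kept with no restriction on the dependence of the responses, provided the covariates are i.i.d. and the response has finitely many values with probabilities bounded below (Theorem 2).

(ii) *Optimality under ICS.* Small clusters add an explicit term. Under the $\chi^2$ condition, every reduction must pay both terms in the worst case (Theorem 3).

(iii) *Guarantees for arbitrary procedures.* Under the conditions in (i), error bounds with exponential tails transfer to the larger sample. Aggregation divides the multiplicity term $\log p$ by $\theta m$ (Theorem 4 and Corollary 1).

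The proof of Theorem 1 combines a point-process form of the subadditivity argument of Kontoyiannis et al. (2005) with the soft-covering inequality of Hayashi (2006). Our use of the chain rule follows Raghavendra and Tan (2012) and Berta et al. (2023). Theorem 2 needs a further argument, which merges clusters in pairs and bounds what the responses reveal about unseen covariates.

Section 2 describes the problem and the algorithm. Section 3 states the conditions and theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

Throughout, $\mathrm{KL}$ is the Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ is mutual information, $1\{\cdot\}$ is an indicator, and $|\cdot|_\infty$ is the maximum norm. Sample spaces are standard Borel.

## 2 Methodology

### 2.1 Problem formulation

The data are $n$ i.i.d. clusters. A cluster has size $M\ge1$ and members $Z_j=(X_j,Y_j)$, $j=1,\dots,M$, with covariates $X_j$ and response $Y_j$. The target is
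$$P(B)=E\Big[M^{-1}\sum_{j=1}^M 1\{Z_j\in B\}\Big].$$
A marginal model such as $E(Y\mid X)=\mu(X^T\beta^*)$ is a statement about $P$.

A *reduction* is a randomized map from the data to a sequence $W=(W_1,\dots,W_N)$ of random length. Its *cost* is
$$D(W)=\sum_k\Pr(N=k)\,\mathrm{KL}\big\{\mathrm{Law}(W\mid N=k)\,\big\|\,P^{\otimes k}\big\}.$$
A WCR resample has $N=n$ and cost zero. Listing $m$ members of each cluster in turn can cost order $nm$. For instance, if all members of a cluster share one fair coin, the cost is $n(m-1)\log2$.

### 2.2 Pooled within-cluster resampling

**Algorithm 1.** The inputs are a cap $m$ and a retention probability $\theta$.

*Step 1: Resampling.* From each cluster draw $L=\min(M,m)$ members uniformly without replacement. Keep each drawn member independently with probability $\theta$.

*Step 2: Pooling.* Discard the cluster labels and list the kept members in uniformly random order as $W=(W_1,\dots,W_N)$.

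*Step 3: Fitting.* Apply a method for independent data to $W$. Alternatively, split the first $Kn_0$ entries into $K$ batches of size $n_0$, fit each batch, and aggregate. For selection, let $\hat S$ contain the variables chosen in more than half of the batches. For estimation, let $\bar\beta$ be the average of the $K$ estimates.

With $m=\theta=1$, Steps 1 and 2 give an ordinary WCR resample. Define
$$\omega=\frac{E(L)}m,\qquad \bar N=E(N)=\theta nm\omega,\qquad P_m(B)=\frac1{E(L)}E\Big[\frac LM\sum_{j=1}^M1\{Z_j\in B\}\Big].$$
Then $1-\omega\le\Pr(M<m)$ and $E\sum_k\delta_{W_k}=\bar NP_m$. We have $P_m=P$ if $M\ge m$ almost surely, or if the law of a random member does not depend on $M$. In general $P_m\le P/\omega$, so
$$\bar N\,\mathrm{KL}(P_m\|P)\le\theta nm\,\omega\log(1/\omega)\le\theta nm(1-\omega).\tag{1}$$
Since $\mathrm{Var}(N)\le(1+\theta m)\bar N$, Chebyshev's inequality gives
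$$\Pr(N<\bar N/2)\le4/\bar N+4/(n\omega).\tag{2}$$

## 3 Theoretical properties

Let $Z_1,\dots,Z_L$ now denote the drawn members in random order, and put $V=(Z_2,\dots,Z_L)$. Write $E_m$ for expectation after reweighting the cluster law by $L/E(L)$. Under this reweighting $Z_1$ has law $P_m$. We use either of the following conditions.

**(A1)** Under $E_m$, the law of $(Z_1,V)$ has a density $r$ with respect to the product of its marginals. Put $\kappa=E_m\,r(Z_1,V)\in[1,\infty]$.

**(A2)** The response takes values in a finite set. The cluster and the draw can be constructed jointly with $m_0$ i.i.d. *candidates* of law $\nu$, so that the drawn members carry the covariates of distinct candidates. For some $c_0>0$, every response value $y$ and every measurable $B$,
$$E(L)\,P_m(B\times\{y\})\ge c_0m_0\,\nu(B).$$

In Condition (A1), $\kappa-1$ is the $\chi^2$-information between one member and the other drawn members. Section 4 shows that it is bounded in standard models, in any dimension.

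Condition (A2) places no restriction on how the responses depend on each other, on $M$, or on the covariates of the whole cluster. If the covariates are i.i.d. and independent of $M$, take $m_0=m$ and add $m-L$ fictitious candidates. The inequality then reads $\omega P_m(y\mid x)\ge c_0$. The condition also allows $m_0$ scheduled visits with i.i.d. covariates, of which an arbitrary nonempty subset, depending on everything, is attended.

**Theorem 1.** *Assume (A1) and $\theta\le1/2$. Then*
$$D(W)\le\bar N\Big\{\mathrm{KL}(P_m\|P)+E_m\log\Big(1+\frac{2r}{n\omega}\Big)\Big\}+2\theta m\le\theta m\{n(1-\omega)+2\kappa+2\}.$$

When $M\ge m$, a sample of about $nm/2$ observations thus costs at most $(\kappa+1)m$. Adding clusters enlarges the sample without increasing this bound.

If responses depend on the covariates of other members, $\kappa$ can be exponential in $m$ (Example 3). The next theorem shows that shuffling hides this dependence as well.

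**Theorem 2.** *Assume (A2) and $n\ge2$. There is a constant $C_0$, depending only on $c_0$, such that for $\theta\le1/(C_0\log n)$,*
$$D(W)\le\bar N\,\mathrm{KL}(P_m\|P)+C_0\theta m\le\theta m\{n(1-\omega)+C_0\}.$$

We next consider all reductions, including those that synthesize observations. Fix a distribution function $F$ on the positive integers. Let $\mathcal Q_F$ be the class of cluster laws on a countably infinite sample space that have $M\sim F$ and satisfy (A1) with $\kappa\le2$ for every $m$. For an integer $N_0\ge1$, consider the reductions with $\Pr(N\ge N_0)\ge3/4$ throughout $\mathcal Q_F$. Let $D^*(N_0)$ be the infimum of their worst-case costs over $\mathcal Q_F$.

**Theorem 3.** *For all $n$, $N_0$ and $F$,*
$$D^*(N_0)\ge\max\Big\{\frac{N_0}{800n},\ \frac{N_0}8F\Big(\frac{N_0}{16n}\Big)\Big\}-\log2 .$$
*If $n\ge40$, $N_0\ge n$ and $F(8N_0/n)\le1/2$, then Algorithm 1 with $\theta=1/2$ and $m=\lceil8N_0/n\rceil$ gives*
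$$D^*(N_0)\le\frac{27N_0}n+5N_0F\Big(\frac{8N_0}n\Big).$$

Up to constants, including those inside $F$, each observation therefore costs $1/n$ plus the fraction of clusters too small to supply their share. The two laws that yield the term $N_0/n$ also satisfy (A2) when $M\ge m$. Hence the cost per observation in Theorem 2 has the optimal order too.

The following theorem converts cost into statistical guarantees. All of its hypotheses concern i.i.d. samples from $P$. Let $S$ be the true model among $p$ variables.

**Theorem 4.** *Let $W$ come from any reduction, and let $D=D(W)$.*

*(a) If a procedure fails with probability at most $\delta<1$ at every sample size $k\ge N_0$, then it fails on $W$ with probability at most*
$$\Pr(N<N_0)+\frac{D+\log2}{\log(1/\delta)}.$$

*(b) Suppose its loss $\mathcal L\ge0$ satisfies $\Pr(k\mathcal L>d+\sigma x)\le e^{-x}$ for every sample size $k\ge1$ and every $x\ge0$, where $d\ge0$ and $\sigma>0$. Then*
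$$E\{N\mathcal L(W)\}\le d+2\sigma(D+\log2).$$

*(c) Suppose a selector misclassifies each variable with probability at most $\alpha$ at sample size $n_0$, and $p(4\alpha)^{K/2}<1$. Then*
$$\Pr(\hat S\ne S)\le\Pr(N<Kn_0)+\frac{D+\log2}{(K/2)\log\{1/(4\alpha)\}-\log p}.$$

*(d) Suppose an estimator satisfies $E\exp\{n_0(\tilde\beta_j-\beta_j^*)^2/\sigma^2\}\le2$ for every $j\le p$ at sample size $n_0$. Then*
$$E\big[|\bar\beta-\beta^*|_\infty^2\,1\{N\ge Kn_0\}\big]\le\frac{\sigma^2}{n_0}\Big(\log2+\frac{D+\log p}K\Big).$$

**Corollary 1.** *Let $n\to\infty$, with $\omega\ge1/2$ and $\theta m\ge1$. Assume the conditions of Theorem 1 with $\kappa$ bounded, or those of Theorem 2 with $c_0$ fixed. Put $K=\lceil\theta m\rceil$, $n_0=\lfloor n/8\rfloor$ and $\epsilon_n=n^{-1}+1-\omega$. Under the hypotheses of parts (b), (c) and (d), respectively:*

- *$\mathcal L(W)=O_p\{d/(\theta nm)+\sigma\epsilon_n\}$;*
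- *$\Pr(\hat S=S)\to1$, provided $n\epsilon_n+(\log p)/(\theta m)=o\{\log(1/\alpha)\}$;*
- *$|\bar\beta-\beta^*|^2_\infty=O_p[\sigma^2\{\epsilon_n+(\log p)/(\theta nm)\}]$.*

No convexity, stability or other structure is required of the procedure. For a single resample, the union bound needs $\alpha=o(1/p)$. When $M\ge m$ and $\theta m\gtrsim\log p$, the vote needs only $\alpha\to0$.

The penalized mean regression of Ma et al. (2025a), with a common penalty $\lambda$, soft-thresholds $\bar\beta$ at $\lambda/2$. It recovers $S$ whenever $2|\bar\beta-\beta^*|_\infty<\lambda\le\min_{j\in S}|\beta^*_j|$, so part (d) applies to this aggregator as well.

## 4 Examples

**Example 1.** Take the linear model with ICS in Example 1 of Ma et al. (2025a):
$$Y_j=UX_j^T\beta+\sqrt\rho\,b+\sqrt{1-\rho}\,e_j,\qquad U=1\{M\le4\}.$$
The covariates are i.i.d., and $b,e_1,e_2,\dots$ are standard normal. All of these are independent of each other and of $M$.

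Given $(U,b)$, the member $Z_1$ is independent of $V$. By data processing, $\kappa-1$ is at most the $\chi^2$-information between $Z_1$ and $(U,b)$. Given $U$, the $\chi^2$-information between $Z_1$ and $b$ is that of a normal pair with squared correlation $\rho$, namely $\rho/(1-\rho)$. Bounding $P_m$ below by each of its two mixture components gives $\kappa\le2/(1-\rho)$, for all $p$, $\beta$ and $m$.

**Example 2.** Let $Y_j=G(X_j,M,U_j)$ take $k$ values. Suppose $(M,U_1,\dots,U_M)$ has an arbitrary joint law and is independent of the i.i.d. covariates. This includes logistic and ordinal models with any correlation among the latent errors. Then $V$ is independent of $X_1$, so $r\le1/P_m(Y_1\mid X_1)$ and $\kappa\le k$.

**Example 3.** Let $M=m\ge2$, with i.i.d. uniform covariates on $[0,1]$. One designated member has a fair coin as its response. The others, sorted by covariate, receive the first $m-1$ binary digits of the designated covariate. One further fair coin decides whether all these digits are flipped.

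Then $P(y\mid x)=1/2$, so (A2) holds with $c_0=1/2$. However, $V$ determines a set of measure $2^{2-m}$ that contains $X_1$ with probability at least $1/m$. The Cauchy–Schwarz inequality gives $\kappa\ge2^{m-2}/m^2$. Theorem 2 covers this construction, and equally any lagged or spillover effects that satisfy (A2).

**Example 4.** Assume the setting of Corollary 1 with $M\ge m$.

For empirical risk minimization over classifiers of VC dimension $v\ge1$, the excess risk $\Delta$ at sample size $k$ satisfies $\Pr\{k\Delta^2>C(v+x)\}\le e^{-x}$, with $C$ universal (Boucheron et al., 2005, Section 3). Hence $\Delta^2=O_p\{v/(\theta nm)+1/n\}$ on $W$. The corresponding bound for a WCR resample is $v/n$.

For selection, suppose that at sample size $n_0$ each $\beta_j^*$ has an estimator with mean squared error at most $\sigma^2/n_0$. An example is the average of $XY$ in a linear model with $E(XX^T)$ equal to the identity, when the coordinates of $XY$ have variance at most $\sigma^2$. Thresholding at half of $\beta_{\min}=\min_{j\in S}|\beta_j^*|$ gives $\alpha\le4\sigma^2/(n_0\beta_{\min}^2)$. If $\theta m\gtrsim\log p$, the vote recovers $S$ as soon as $n\beta^2_{\min}/\sigma^2\to\infty$. No factor $\log p$ remains.

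**Example 5.** The original WCR scheme has no comparable guarantee. Let all members of a cluster share one fair coin, so that $\kappa\le2$. Take $p=n+1$, and a selector that misclassifies variable $j$ exactly when the number of ones is $j-1$. At sample size $n$ it has $\alpha\le n^{-1/2}$. All WCR resamples are identical, so their vote fails with probability one, however large the clusters are.

## 5 Discussion

The generality of WCR does not require restricting each fit to one member per cluster. Under either of our conditions, a shuffled pool serves as an independent sample for guarantees whose failure probability is exponentially small relative to the cost.

The results have limitations.

- The cost does not tend to zero, so nominal coverage and $p$-values are not preserved.
- Continuous covariates that are constant within clusters violate both conditions when several members are drawn.
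- Theorem 4(d) requires root-$n$ concentration of every coordinate. The lasso and SCAD need not have this property at weak signals.
- We do not know whether the factor $\log n$, or the lower bound on the response probabilities, can be removed from Theorem 2.
- The constants are not optimized, and we report no numerical study.

## Appendix

### A.1 Blocks and slots

A *block* is an exchangeable vector of $b$ *slots*. Each slot holds a variable $Z$ with law $P^*$, and $Z$ has a component $X$ with law $\nu$.

Take $g$ i.i.d. blocks, and fix $\vartheta>0$ and $\gamma\ge0$ with $\vartheta+\gamma\le1/2$. Independently, each slot is *open* with probability $\vartheta$, *half-open* with probability $\gamma$, and *closed* otherwise. The observation $O_g$ consists of two lists, each in uniformly random order: the contents $Z$ of the open slots, and the components $X$ of the half-open slots.

Let $Z_0$, with component $X_0$, be the content of the first slot of the first block. Let $O_g^-$ be the observation formed from the other $gb-1$ slots. Define
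$$e_g=I(Z_0;O_g^-),\qquad \ell_g=I(X_0;O_g^-).$$
Both are nonincreasing in $g$, because adding blocks only shuffles independent data into $O_g^-$.

List all contents in uniformly random order as $Z^\circ_1,\dots,Z^\circ_{gb}$. Let $f(t,a)$ be the divergence of the law of
$$(Z_1^\circ,\dots,Z_t^\circ,X^\circ_{t+1},\dots,X^\circ_{t+a})\tag{3}$$
from $(P^*)^{\otimes t}\otimes\nu^{\otimes a}$. Put $\Phi_g(\gamma)=(gb)^{-1}Ef(t,a)$, where $t$ and $a$ are the multinomial numbers of open and half-open slots. Given these numbers, $O_g$ has the law of (3).

**Lemma 1.** *If $\gamma=0$, or if the components $X$ within a block are independent, then $\Phi_g\le\vartheta e_g$. If $f$ is finite, then $\Phi_g$ is convex in $\gamma$ and $\Phi_g'=\ell_g$.*

*Proof.* Let $i(t,a)$ be the mutual information between (3) and one further $Z^\circ$. Define $j(t,a)$ likewise with one further $X^\circ$. By exchangeability, both are nondecreasing in $t$ and $a$. Their means are $e_g$ and $\ell_g$ when $(t,a)$ comes from $gb-1$ trials.

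Under either hypothesis of the first claim, $f(0,a)=0$. The chain rule gives
$$f(t,a)=\sum_{u<t}i(u,a)\le t\,i(t-1,a).$$
The expectation of the right side over $gb$ trials is $gb\vartheta e_g$.

The chain rule also gives $f(t,a+1)-f(t,a)=j(t,a)$. Differentiating the multinomial expectation in $\gamma$ yields $\Phi_g'=\ell_g$. Given $t$, the count $a$ increases stochastically with $\gamma$, so $\ell_g$ is nondecreasing in $\gamma$. ∎

Suppose the law of $Z_0$ given $O_g^-$ has a density $\pi^-$ with respect to $P^*$. Let $h$ be the number of closed slots, and put $\eta=h/E(h)\le2$. Let $\pi$ be the density, given $O_g$, of the content of a uniformly chosen closed slot. Define $\xi_g=\eta\pi$, with $\xi_g=0$ when $h=0$. Equivalently,
$$\xi_g\,dP^*=\frac1{E(h)}E\Big(\sum_{\text{closed slots}}\delta_Z\ \Big|\ O_g\Big).\tag{4}$$

**Lemma 2.** *(i) For every nonnegative functional $G$, $E\{\eta G(\pi)\}=EG(\pi^-)$.*

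*(ii) $E\xi_g(z)=1$ for $P^*$-almost every $z$, and $e_g\le E\int\xi_g\log\xi_g\,dP^*$.*

*(iii) Split $kg$ blocks into $k$ groups of $g$, and let $\xi^{(1)},\dots,\xi^{(k)}$ be the versions of $\xi_g$ for these groups. They are i.i.d., and*
$$\xi_{kg}=E\Big(k^{-1}\sum_{i=1}^k\xi^{(i)}\ \Big|\ O_{kg}\Big).$$

*Proof.* Weighting by $\eta$ turns the law of $(t,a)$ from $gb$ trials into its law from $gb-1$ trials. This proves (i).

Taking expectations in (4) gives $E\xi_g=1$. By (i) and Jensen's inequality,
$$E\int\xi_g\log\xi_g\,dP^*=e_g+E(\eta\log\eta)\ge e_g.$$

For (iii), $O_{kg}$ is obtained by merging and reshuffling the $k$ independent group observations. Apply the tower property to (4). ∎

**Lemma 3.** *Let $\gamma=0$. Suppose $W$ is the open list of $n$ blocks with certain entries, called blanks, deleted. Suppose also that $P^*$ conditioned on not being blank is $P_m$. Then*
$$D(W)\le\bar N\,\mathrm{KL}(P_m\|P)+nb\vartheta e_n.$$

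*Proof.* Deleting the blanks from an i.i.d. list with law $P^*$ leaves a list that is i.i.d. with law $P_m$, given its length. By data processing, the chain rule and Lemma 1, the cost of $W$ computed with $P_m$ in place of $P$ is at most $Ef(t,0)\le nb\vartheta e_n$. Replacing $P_m$ by $P$ adds
$$E\sum_k\log\frac{dP_m}{dP}(W_k)=\bar N\,\mathrm{KL}(P_m\|P).\qquad∎$$

### A.2 Proof of Theorem 1

Form a block of $b=m$ slots by arranging the $L$ drawn members and $m-L$ blanks in random order. Then $P^*=\omega P_m+(1-\omega)\delta_{\rm blank}$, and Lemma 3 applies with $\vartheta=\theta$.

Let $V^*$ consist of $L$ and the slots of the first block other than its first. It determines whether $Z_0$ is blank. Given that $Z_0$ is not blank, the cluster law is reweighted by $L/E(L)$. Hence $Z_0$ given $V^*$ has a density $r^*$ with respect to $P^*$, equal to $r/\omega$ at a member and to $1/(1-\omega)$ at a blank.

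Let $\bar\xi$ be the average of the $n$ i.i.d. single-block versions of $\xi_1$. By Lemma 2, convexity and symmetry,
$$e_n\le E\int\bar\xi\log\bar\xi\,dP^*=E\int\xi^{(1)}\log\bar\xi\,dP^*\le E\int\xi_1\log(1+\xi_1/n)\,dP^*.$$
The last step applies Jensen's inequality to the other $n-1$ summands, each of which has mean one.

Now $\xi_1=\eta\pi\le2\pi$. By Lemma 2(i), the right side is at most $E\int\pi^-\log(1+2\pi^-/n)\,dP^*$. The observation $O_1^-$ is a randomized function of $V^*$, and $x\log(1+2x/n)$ is convex. Therefore
$$e_n\le E\int r^*\log(1+2r^*/n)\,dP^*\le\omega E_m\log\Big(1+\frac{2r}{n\omega}\Big)+\frac2n.$$
Lemma 3 gives the first inequality. The second follows from (1) and $\log(1+x)\le x$. ∎

### A.3 Proof of Theorem 2

The main step is the following proposition.

**Proposition 1.** *Let $Z=(X,Y)$ with $Y$ in a finite set. Suppose the components $X$ of a block are i.i.d., and $P^*(dx,y)=\nu(dx)q(y\mid x)$ with $q\ge c>0$. There is $C\ge1$, depending only on $c$, such that $e_n\le4C/n$ whenever $\gamma=0$, $n\ge2$ and $\vartheta\le1/(8C\log_2n)$.*

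*Proof.* Fix $\vartheta\le1/4$ and let $\gamma$ vary in $[0,1/4]$. The vector (3) has density at most $c^{-t}$ with respect to its reference law. Thus all the densities in Section A.1 exist, $f$ is finite, and
$$\Phi_1(\gamma)\le\vartheta\log(1/c).\tag{5}$$
Put $A=4/c$ and $\varphi(x)=x\log x-x+1$. Define
$$H_g=E\int\{\min(\xi_g,A)-1\}^2dP^*,\qquad B_g=E\int\xi_g\log\xi_g\,1\{\xi_g>A\}\,dP^*.$$
We have $\varphi(x)\le(x-1)^2$ for all $x\geq0$, and $\varphi(x)\le x\log x$ for $x\ge1$. Since $E\xi_g=1$, Lemma 2(ii) gives
$$e_g\le E\int\varphi(\xi_g)\,dP^*\le H_g+B_g.\tag{6}$$

*Step 1: Large values of $\xi_g$ reveal covariates.* Let $\pi_X(x)=\sum_yq(y\mid x)\pi(x,y)$, the conditional density of the covariate of a closed slot. Then $\xi_g(x,y)\le2\pi_X(x)/c$, so $\xi_g>A$ forces $\pi_X>2$. Consequently,
$$\sum_yq\,\xi_g\log\xi_g\,1\{\xi_g>A\}\le\eta\,\pi_X\log(2\pi_X/c)\,1\{\pi_X>2\}\le C_1\eta\,\varphi(\pi_X),$$
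where $C_1$ depends only on $c$. Integrating and using Lemma 2(i), we get
$$B_g\le C_1\ell_g.\tag{7}$$

*Step 2: Merging two groups halves $H_g$, up to an error of order $\ell_g$.* Fix $z$ and write $\xi_g=u+v$, with $u=\min(\xi_g,A)$ and $v=(\xi_g-A)_+$. Let $\bar u$ and $\bar v$ be the averages of these quantities over two independent groups. Let $\hat u$ and $\hat v$ be their conditional expectations given $O_{2g}$.

By Lemma 2(iii), $\xi_{2g}=\hat u+\hat v$, where $0\le\hat u\le A$ and $\hat v\ge0$. The function $\{\min(x,A)-1\}^2$ is $2A$-Lipschitz on $[0,\infty)$, so
$$E\{\min(\xi_{2g},A)-1\}^2\le E(\hat u-1)^2+2A\,Ev.$$
Since $1-Eu=Ev\in[0,1]$,
$$E(\hat u-1)^2\le E(\bar u-1)^2=\tfrac12\mathrm{Var}(u)+(Ev)^2\le\tfrac12E(u-1)^2+Ev.$$
Also $E\int v\,dP^*\le B_g$, because $\log A>1$. Integrating over $z$ and using (7),
$$H_{2g}\le\tfrac12H_g+(2A+1)C_1\ell_g,\qquad H_1\le A^2.\tag{8}$$

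Define
$$T_k(\gamma)=\sum_{j=0}^k2^j\Phi_{2^j}(\gamma).$$
By Lemma 1, $T_k$ is nonnegative and convex, with $T_k'=\sum_{j\le k}2^j\ell_{2^j}$. Iterate (8), and then use (6), (7) and $\ell_{2^k}\le\ell_{2^{k-1}}$. This gives
$$2^ke_{2^k}\le C\{1+T_{k-1}'(\gamma)\}\qquad(k\ge1),\tag{9}$$
with a constant $C\ge\max\{1,\log(1/c)\}$ that depends only on $c$.

*Step 3: Closing the recursion.* Lemma 1 gives $\Phi_{2^k}\le\vartheta e_{2^k}$. If $\gamma+C\vartheta\le1/4$, then (9) and convexity yield
$$T_k(\gamma)\le T_{k-1}(\gamma)+C\vartheta\,T_{k-1}'(\gamma)+C\vartheta\le T_{k-1}(\gamma+C\vartheta)+C\vartheta .$$
Starting from (5), induction on $k$ shows that
$$T_k(\gamma)\le(k+1)C\vartheta\qquad\text{whenever }\gamma+kC\vartheta\le1/4.$$

Let $J=\lfloor\log_2n\rfloor$. The hypothesis gives $JC\vartheta\le1/8$, so $T_{J-1}(1/8)\le1/8$. By convexity and nonnegativity,
$$T'_{J-1}(0)\le8T_{J-1}(1/8)\le1.$$
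Applying (9) at $\gamma=0$, we conclude that $e_n\le e_{2^J}\le2C/2^J\le4C/n$. ∎

To prove Theorem 2, use the $b=m_0$ candidates, in random order, as slots. Mark a candidate with its response if it is drawn and also passes an independent fair coin toss. Otherwise mark it with a new symbol $0$, and treat it as a blank.

By (A2), each response value has conditional probability at least $c_0/2$ given the covariate. The mark $0$ has conditional probability at least $1/2$. Since $c_0\le1$, Proposition 1 applies with $c=c_0/2$.

Take $\vartheta=2\theta$. The nonblank open slots then have the law of $W$. For $\theta\le1/(16C\log_2n)$, Lemma 3 gives
$$D(W)\le\bar N\,\mathrm{KL}(P_m\|P)+8C\theta m_0.$$
Finally, (A2) implies $c_0m_0\le E(L)\le m$. Choose $C_0$ large enough and use (1). ∎

### A.4 Proof of Theorem 4 and Corollary 1

Let $R$ be the law of a sequence whose length is distributed as $N$ and whose entries, given the length, are i.i.d. from $P$. Then $D=\mathrm{KL}\{\mathrm{Law}(W)\|R\}$. For a set $\mathcal E$ and a function $G\geq0$, data processing and the variational formula give
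$$\Pr(W\in\mathcal E)\log\frac1{R(\mathcal E)}\le D+\log2,\qquad EG(W)\le D+\log E_Re^G.\tag{10}$$
Independent randomness used by a procedure can be appended to $W$ without changing $D$.

(a) Apply the first inequality to the event that $N\ge N_0$ and the procedure fails.

(b) Take $G=(N\mathcal L-d)_+/(2\sigma)$, for which $E_Re^G\le2$.

(c) Under $R$ and given $N\ge Kn_0$, the batches are independent. An error of the vote on variable $j$ requires errors on $j$ in at least $K/2$ batches. This has probability at most $2^K\alpha^{K/2}$. Take a union bound over $j$ and apply (a).

(d) Take
$$G=1\{N\ge Kn_0\}\max_j\sum_{k=1}^K\frac{n_0(\tilde\beta_j^{(k)}-\beta_j^*)^2}{\sigma^2}.$$
Then $E_Re^G\le p2^K$. By Jensen's inequality, $|\bar\beta-\beta^*|_\infty^2\le\sigma^2G/(n_0K)$ on $\{N\ge Kn_0\}$.

For Corollary 1, Theorems 1 and 2 give $D=O(\theta nm\epsilon_n)$. Moreover, $Kn_0\le\theta nm/4\le\bar N/2$, and $\Pr(N<\bar N/2)\to0$ by (2). The three claims follow from (b), (c), (d) and Markov's inequality. ∎

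### A.5 Proof of Theorem 3

*Upper bound.* We have $1-\omega\le F(m-1)\le F(8N_0/n)\le1/2$, so $\bar N\ge2N_0$. By (2), $\Pr(N<N_0)\le10/n\le1/4$. Theorem 1 gives $D\le nm(1-\omega)/2+3m$, and $m\le9N_0/n$.

*First lower bound.* Let all members of a cluster equal one Bernoulli variable, independent of $M$, with mean $1/2\pm\varepsilon$, where $\varepsilon=1/(20\sqrt n)$. Both laws have $\kappa\le2$. The divergence between the two laws of the data is at most $9n\varepsilon^2$. By Pinsker's inequality, their total variation distance is below $1/4$.

Let $\bar W$ be the mean of the output. Then
$$\Pr\nolimits_+(N\ge N_0,\ \bar W\le1/2)+\Pr\nolimits_-(N\ge N_0,\ \bar W>1/2)\ge\tfrac34-\tfrac14=\tfrac12.$$
One of these probabilities is therefore at least $1/4$. Under the corresponding reference law $R$, Hoeffding's inequality bounds the probability of the same event by $\exp(-2N_0\varepsilon^2)$. By (10), $D\ge N_0/(800n)-\log2$.

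*Second lower bound.* Put $x=N_0/(16n)$ and $\tau=F(x)$, and assume $\tau>0$. Let $U=1\{M\le x\}$. For a function $\psi:\{0,1\}\times\{1,\dots,k\}\to\{0,1\}$, let the members be $(U,X_j,\psi(U,X_j))$. Here the $X_j$ are i.i.d. uniform on $\{1,\dots,k\}$ and independent of $M$. Then $r\le1/P_m(U)$, so $\kappa\le2$.

We may assume that the cost is finite for every $\psi$. The output then lies in the support of $P$ almost surely. It also contains only observed points. Indeed, suppose that some data set of positive probability led, with positive probability, to an unobserved point $(u,w,\psi(u,w))$. Flipping $\psi(u,w)$ leaves the probability of that data set unchanged. It also moves the point outside the support, which makes the cost infinite.

The expected number of observed members with $U=1$ is at most $nx\tau=N_0\tau/16$. Let $\mathcal E$ be the event that $N\ge N_0$ and that $W$ contains at most $N_0\tau/4$ distinct points with $U=1$. Markov's inequality gives $\Pr(W\in\mathcal E)\ge1/2$.

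Under $R$ and given $N\ge N_0$, the first $N_0$ entries are distinct except with probability at most $N_0^2/k$. The Chernoff bound then gives
$$R(\mathcal E)\le N_0^2/k+\exp(-9N_0\tau/32)\le\exp(-N_0\tau/4)$$
for $k$ large enough. By (10), $D\ge N_0\tau/8-\log2$. ∎
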